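\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\Asf}{\mathsf{A}}
\newcommand{\Ksf}{\mathsf{K}}
\newcommand{\Nsf}{\mathsf{N}}
\newcommand{\Msf}{\mathsf{M}}
\newcommand{\Rsf}{\mathsf{R}}
\newcommand{\Bsf}{\mathsf{B}}
\newcommand{\qsf}{\mathsf{q}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\mub}{\bar\mu}
\newcommand{\Rdec}{\mathsf{R}^{\rm dec}}
\newcommand{\Ryma}{\mathsf{R}^{\rm YMA}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\allowdisplaybreaks

\begin{document}

\title{Hotplug Coded Caching: One Placement for Both the Centralized and the Decentralized Load}
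\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In hotplug coded caching, coded placement attains the centralized Yu--Maddah-Ali--Avestimehr (YMA) load in spite of offline users, provided that the number $A$ of active users is known in advance. Decentralized placement needs no such knowledge, but has a larger load. For $N\geq2$ files and caches of size $M=Nt/A$, with integer $0<t<A$, we show that:
(i) One explicit linear placement attains the YMA load of $A$ users whenever at most $A$ users are active, and the decentralized load for any larger number. A mixture of such placements is strictly better than decentralized placement for all numbers $a\geq2$ of active users at once.
(ii) A scheme that attains the YMA load for every demand of $A$ users cannot beat the decentralized load when $a>(N-1)A$. We prove this for arbitrary codes if $t=A-1$. For every $t$, we prove it for linear schemes that cache each file separately, and for embeddings of the Maddah-Ali--Niesen placement with arbitrary delivery. For $A=2$ and arbitrary codes, we also find the best load for every $2\leq a\leq N$.
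(iii) On demands with two distinct files, a linear scheme that caches each file separately retains asymptotically at most one quarter of the gain of centralized over decentralized caching, on logarithmic average over $a$. For $N=2$ and $M\geq1$, this holds for all linear schemes.
\end{abstract}

\section{Introduction}
The coded caching scheme of Maddah-Ali and Niesen (MAN)~\cite{MAN} is designed for a known set of users. Their decentralized scheme~\cite{MANdec} serves any set of users, at the price of a larger load. Yu, Maddah-Ali and Avestimehr (YMA)~\cite{YMA} found the optimal delivery for both placements.

The hotplug model of Ma and Tuninetti~\cite{MT} lies between the two: $\Asf$ out of $\Ksf$ users will be active, and the server knows their number but not their identity. Tuninetti~\cite{Tun1} identified two ways to proceed. Under uncoded placement, the MAN placement for $\Ksf$ users is optimal for every number of active users, but its load increases to the decentralized load as $\Ksf$ grows. With coded placement, a classical scheme for $\Asf$ users can be embedded so that its load does not depend on $\Ksf$. This was done for row-wise placements with Reed--Solomon codes~\cite{Tun1}, and for YMA with Reed--Muller codes~\cite{Tun2}. An embedding relies on the active users supplying a basis of an $\Asf$-dimensional space, and so its delivery does not apply when more than $\Asf$ users appear. The two behaviors are contrasted in~\cite[Remark~1]{Tun1}.

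We ask whether one has to choose between them, and more generally which loads a single placement can attain for different numbers of active users. Coded placement has been used in decentralized caching before, by sampling symbols of files encoded with a Maximum Distance Separable (MDS) code~\cite{WU,RMM}. To our knowledge, no published placement has both the centralized guarantee for a prescribed $\Asf$ and the decentralized guarantee beyond it.

\subsection{Main Contributions}
\emph{(1) One placement, two guarantees.} For every $\Asf$ and $t\in[\Asf-1]$, we construct an embedding of the MAN placement with parameters $(\Asf,t)$ that also attains the decentralized load for any number of active users (Theorem~\ref{thm:both}). Consequently, with at least two files and any rational cache fraction in $(0,1)$, a single coded placement strictly improves on decentralized placement for all numbers $a\geq2$ of active users (Corollary~\ref{cor:dominate}).

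\emph{(2) A matching converse.} If the YMA load is attained for $\Asf$ users, then the decentralized load is the best possible for $r$ distinct files and $a>(r-1)\Asf$ users (Theorem~\ref{thm:converse} and Corollary~\ref{cor:exact}). This holds for all codes when $t=\Asf-1$. For every $t$, it holds for file-wise linear schemes and for MAN embeddings, which are defined in Section~\ref{sec:model}. With two files, one user too many thus costs as much as arbitrarily many. For $\Asf=2$, a second construction meets the converse for distinct demands and every $a$ (Theorem~\ref{thm:two}).

\emph{(3) A limit on universality.} One may give up exact optimality at $\Asf$ and ask to be close to the centralized load for all large $a$. For file-wise linear schemes and demands with two distinct files, this is impossible: over a long range of values of $a$, asymptotically at most one quarter of the centralized gain can be kept on logarithmic average (Theorem~\ref{thm:quarter}). We do not know whether the constant $1/4$ is attainable.

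\subsection{Notation}
We write $[b]:=\{1,\ldots,b\}$ and $F_\Sc:=(F_n:n\in\Sc)$, and $\ZZ_\Asf$ for the integers modulo $\Asf$. A binomial coefficient is zero when its lower index exceeds its upper index. Entropies are measured in files.

\section{Problem Setting}
\label{sec:model}
A server holds $\Nsf\geq2$ independent files $F_1,\ldots,F_\Nsf$, each uniform over $\FF_\qsf^\Bsf$. User $k\in[\Ksf]$ stores a function $Z_k$ of the files with $H(Z_k)\leq\Msf$. We let
\[
\mu:=\Msf/\Nsf,\qquad \mub:=1-\mu,
\]
and assume that $\mu\in(0,1)$ is rational. In the delivery phase, an \emph{arbitrary} set $\Ic\subseteq[\Ksf]$ is active, and user $k\in\Ic$ requests file $d_k$. The set and the requests are known to everyone. The server broadcasts a function $X$ of the files such that $H(F_{d_k}|X,Z_k)=0$ for all $k\in\Ic$.

For a given scheme, $a\in[\Ksf]$ and $r\leq\min(a,\Nsf)$, let $\Rsf_{a,r}$ be the largest $H(X)$ over the demands with at most $a$ active users and at most $r$ distinct files. The worst-case load with $a$ users is $\Rsf_{a,\min(a,\Nsf)}$. The hotplug model considers this load for $a=\Asf$ only. Two classes of schemes will appear in the converses.

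\paragraph*{File-wise linear schemes}
A scheme is \emph{linear} if all caches and transmissions are $\FF_\qsf$-linear. It is \emph{file-wise linear} if, in addition,
\[
Z_k=(\mathbf{W}_kF_1,\ldots,\mathbf{W}_kF_\Nsf),\qquad {\rm rank}\,\mathbf{W}_k=\mu\Bsf .
\]
Matrices that depend on the file, or have smaller rank, reduce to this form by memory sharing over the cyclic shifts of the files and by filling the unused memory.

\paragraph*{MAN embeddings}
Let $\mu=t/\Asf$. The MAN placement for $\Asf$ users splits each file into equal subfiles, one for each set of $t$ users, and stores each subfile at those users. A placement is an \emph{$(\Asf,t)$ MAN embedding} if, for every set of $\Asf$ users, there is a bijection of each file under which their caches are equivalent to the MAN placement. Neither the bijections nor the delivery need be linear.

\section{Known Results}
\label{sec:prior}

\subsection{Centralized and decentralized loads}
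With $\Asf$ users, $\mu=t/\Asf$ and $r$ distinct files, the YMA load~\cite{YMA} is
\begin{equation}
\Ryma_{\Asf,r}:=\frac{\binom{\Asf}{t+1}-\binom{\Asf-r}{t+1}}{\binom{\Asf}{t}}
=\sum_{i=1}^r\frac{\binom{\Asf-t}{i}}{\binom{\Asf}{i}}.
\label{eq:yma}
\end{equation}
The load of decentralized placement~\cite{MANdec,YMA} is
\begin{equation}
\Rdec_r:=\frac{\mub}{\mu}(1-\mub^r)=\sum_{i=1}^r\mub^i .
\label{eq:dec}
\end{equation}
Each term of~\eqref{eq:yma} is at most the corresponding term of~\eqref{eq:dec}. Comparing the terms with $i=2$ gives, for $2\leq r\leq\Asf$,
\begin{equation}
\Rdec_r-\Ryma_{\Asf,r}\geq\frac{\mu\mub}{\Asf-1},
\label{eq:gap}
\end{equation}
with equality for $r=2$. The load~\eqref{eq:yma} is achievable for any $\Asf$ out of $\Ksf$ users~\cite{Tun2}. Under uncoded placement, the optimal worst-case load for $a$ out of $\Ksf$ users tends to $\Rdec_{\min(a,\Nsf)}$ as $\Ksf\to\infty$~\cite[Theorem~1]{Tun1}.

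\subsection{Tools from other work}
We obtain the embedding of YMA~\cite{Tun2} through exterior algebra, as for determinant codes~\cite{EM}. Giving each user one digit of the block index is the device of the Ye--Barg codes~\cite{YB}. Product structures of this kind also appear in placement delivery arrays~\cite{PDA}, and caching schemes for a known set of users were derived from regenerating codes in~\cite{CLTW}.

The potential in our linear converse is Kempf's measure of instability~\cite{Kempf}, applied to the kernels of the caches. For a single value of $a$, the resulting bound is a form of the rank inequality for linear exact-repair codes~\cite{PK,EMT,Duursma}. Tian~\cite{Tian} has since determined that repair tradeoff without linearity, but we do not use his result. What we add is a recursion that links different values of $a$.

\section{Main Results}
\label{sec:main}
Each theorem is followed by an outline of the argument. Complete proofs are in the Appendix.

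\subsection{One placement for both loads}
\begin{thm}[Achievability]
\label{thm:both}
Let $\Asf\geq2$, $t\in[\Asf-1]$ and $\mu=t/\Asf$. For every $\Ksf$ and $\Nsf$, and every prime power $\qsf\geq\Ksf\Asf$, there is a file-wise linear scheme, whose placement is an $(\Asf,t)$ MAN embedding, such that
\[
\Rsf_{a,r}\leq
\begin{cases}
\Ryma_{\Asf,r}, & a\leq\Asf,\\
\Rdec_r, & a>\Asf .
\end{cases}
\]
\end{thm}
{\it Proof Sketch:}
Files are cut into blocks indexed by $z\in\ZZ_\Asf^\Ksf$. User $k$ owns $\Asf$ Reed--Solomon vectors, and in block $z$ it caches according to its $z_k$-th vector. Each block is a MAN embedding, which gives the first bound.

With more users, the server combines different blocks. It combines the blocks of a file only along the direction that shifts the digits of the users who requested it. Every other user has a fixed vector along this direction, and can cancel the combination. A requesting user runs through all its $\Asf$ vectors, and so holds the caches of a complete MAN system, which lets it decode.
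\hfill$\square$

\begin{cor}[Decentralized placement is dominated]
\label{cor:dominate}
Let $\mu=t_0/\Asf_0$ with integers $0<t_0<\Asf_0$. For every $\Ksf$ there is one file-wise linear scheme with $\Rsf_{a,r}<\Rdec_r$ for all $a\leq\Ksf$ and $2\leq r\leq\min(a,\Nsf)$. If also $a\geq\Asf_0$, then
\begin{equation}
\Rsf_{a,r}\leq\Rdec_r-\frac{\mu\mub}{2(a-1)(2+\log_2a)^2}.
\label{eq:mix}
\end{equation}
\end{cor}
The gain in~\eqref{eq:mix} does not depend on $\Ksf$, whereas the gain of any uncoded placement vanishes as $\Ksf\to\infty$.

\begin{rem}
The file size in Theorem~\ref{thm:both} is $t\binom{\Asf}{t}\Asf^\Ksf$. As in~\cite{MANdec}, long files also allow the users to act without knowing $\Ksf$. Each user draws its digit independently for every block. All but a vanishing fraction of the blocks can then be arranged into complete arrays for the active users.
\end{rem}

\subsection{Converse for more than $\Asf$ active users}
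\begin{thm}[Converse]
\label{thm:converse}
Let $2\leq\Asf\leq\Ksf$, $t\in[\Asf-1]$ and $\mu=t/\Asf$. For a scheme, let $\Delta:=\Rsf_{\Asf,2}-\Ryma_{\Asf,2}$. For $a\in[\Ksf]$ and $r\leq\min(a,\Nsf)$, let
\[
\rho:=\max\big\{\min(r,\lceil a/\Asf\rceil),\ r-\Asf+1\big\}.
\]
Then
\begin{equation}
\Rsf_{a,r}\geq\Rdec_\rho-2\rho\sigma
\label{eq:converse}
\end{equation}
in each of the following cases:\\
(I) $t=\Asf-1$, the scheme is arbitrary, and $\sigma=\Asf\Nsf^2\Delta$;\\
(II) the scheme is file-wise linear, and $\sigma=\Nsf\sqrt\Delta$;\\
(III) the placement is an $(\Asf,t)$ MAN embedding, and $\sigma=0$.\\
In cases (I) and (II), $\Delta\geq0$.
\end{thm}
{\it Proof Sketch:}
In each case we show that, on average over any $\Asf$ users, a cache reveals at most a fraction $\mu$ of any transmission, up to $\sigma$. A user must receive a fraction $\mub$ of its own file, on top of the fraction $\mub$ of the remaining traffic that it does not know. Adding the requested files one at a time gives the recursion $R\mapsto\mub(1+R)$, whose iterates from zero are the loads~\eqref{eq:dec}.
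\hfill$\square$

The error term does not depend on $\Bsf$ or $\qsf$. Theorems~\ref{thm:both} and~\ref{thm:converse} therefore give the following, also for sequences of schemes with $\Delta\to0$.

\begin{cor}[Exact load beyond $\Asf$ users]
\label{cor:exact}
In each of the cases (I)--(III), among the schemes with $\Rsf_{\Asf,2}\leq\Ryma_{\Asf,2}$:\\
(C\ref{cor:exact}.I) the minimum of $\Rsf_{a,r}$ is $\Rdec_r$ whenever $a>(r-1)\Asf$, and one scheme attains all these minima;\\
(C\ref{cor:exact}.II) for $\Asf<a\leq\min(\Ksf,\Nsf)$, the best worst-case load with $a$ users lies between $\Rdec_{a-\Asf+1}$ and $\Rdec_a$.
\end{cor}
In case (I), the hypothesis holds for every scheme that attains the optimal hotplug load $1/\Asf$. For $\Asf=2$, the lower end in (C\ref{cor:exact}.II) is the exact value.

\begin{thm}[Exact loads for $\Asf=2$]
\label{thm:two}
Let $\Msf=\Nsf/2$. Over every finite field there is a file-wise linear scheme with
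\[
\Rsf_{a,r}\leq1-2^{-\min(r,a-1)},\qquad 2\leq a\leq\Ksf .
\]
Hence, among all schemes, linear or not, that attain the optimal load $1/2$ for two active users, the minimum worst-case load with $a$ users is $1-2^{1-a}$, simultaneously for all $2\leq a\leq\min(\Ksf,\Nsf)$.
\end{thm}
{\it Proof Sketch:}
Files are elements of a Clifford algebra, and user $k$ stores their products with the $k$-th generator. The symmetry between the even and odd parts of the algebra saves one term of~\eqref{eq:dec} when the demands are distinct.
\hfill$\square$

\subsection{A limit on universal gains}
For $a\geq2$, define the normalized gain of a scheme by
\begin{equation}
\kappa_a:=\frac{a-1}{\mu\mub}\big(\Rdec_2-\Rsf_{a,2}\big).
\label{eq:kappa}
\end{equation}
Decentralized placement has $\kappa_a=0$. By~\eqref{eq:gap}, YMA designed for $a$ users has $\kappa_a=1$ when $a\mu$ is an integer.

\begin{thm}[One-quarter bound]
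\label{thm:quarter}
Every file-wise linear scheme satisfies, for all $1\leq a_0<a_1\leq\Ksf$,
\begin{equation}
\sum_{a=a_0+1}^{a_1}\frac{\kappa_a-\frac14}{a-1}\leq1 .
\label{eq:quarter}
\end{equation}
In particular, $\kappa_a\leq\frac14+\frac1{\ln(a_1/a_0)}$ for some $a$ with $a_0<a\leq a_1$. If $\Nsf=2$ and $\Msf\geq1$, the same holds for every linear scheme.
\end{thm}
{\it Proof Sketch:}
We attach to each set of users a potential $\Psi\geq0$, which measures how unevenly their caches cover a file. The transmission for a demand in which one user differs from all the others controls the change in $\Psi$ when that user is removed. If $\kappa_a>1/4$, the potential per user must drop between $a-1$ and $a$ users, and it cannot drop below zero.
\hfill$\square$

\section{Examples}
\label{sec:examples}

\paragraph{Case $\Asf=2$ and $t=1$}
A block is a vector in $\FF_\qsf^2$. User $k$ has two linear forms $g_{k,0},g_{k,1}$, and stores $g_{k,z_k}(F_n(z))$ for every $n$ and $z$. Two active users have independent forms in each block, so they are served with load $1/2$.

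Suppose that user 1 requests $F_1$, and users 2 and 3 request $F_2$. Group the blocks by four, where $y_1\in\ZZ_2$ shifts the digit of user 1, and $y_2\in\ZZ_2$ shifts the digits of users 2 and 3. Let
\begin{align*}
U_1(y_2)&=F_1(0,y_2)+F_1(1,y_2),\\
U_2(y_1)&=F_2(y_1,0)+F_2(y_1,1).
\end{align*}
The server sends $X(y_1,y_2)=U_1(y_2)+U_2(y_1)$. Three of these four blocks determine the fourth, so the load is $3/4$.

User 1 applies its form for $y_1$ to $X(y_1,y_2)$ and cancels the contribution of $U_2(y_1)$. The two values of $y_1$ give it all of $U_1(y_2)$. With its two cached symbols, it then recovers both summands. Users 2 and 3 proceed in the same way. By Theorem~\ref{thm:converse}, no code with load $1/2$ for two users has a worst-case load below $3/4$ for three.

\paragraph{Case $\Nsf=\Asf=3$}
At $\Msf=1$, the best uncoded load for three active users is $11/9$ for $\Ksf=4$ and $19/15$ for $\Ksf=6$~\cite{Tun1}, and it tends to $38/27$. Theorem~\ref{thm:both} gives load $1$ for three users and $38/27$ for any number of users, for every $\Ksf$. At $\Msf=2$, it gives $1/3$ and $13/27$. Among all codes with load $1/3$ for three users, $13/27$ is optimal for seven or more users.

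\section{Conclusions}
The load of a hotplug embedding of YMA and the universality of decentralized placement can be obtained from the same caches. Within the classes of Theorem~\ref{thm:converse}, this combination is the best possible for $a>(r-1)\Asf$.

Three questions remain. The first is the exact load for $\Asf<a\leq(r-1)\Asf$. The second is whether a file-wise linear scheme can keep $\kappa_a$ bounded away from zero for all $a$: Corollary~\ref{cor:dominate} gives order $1/\log^2a$, and Theorem~\ref{thm:quarter} excludes constants above $1/4$. The third is whether Theorem~\ref{thm:quarter} holds for nonlinear schemes. We have not settled the question of~\cite{MT,Tun1} whether the optimal load for a single known $\Asf$ depends on $\Ksf$.

\appendix

\subsection{Proof of Theorem~\ref{thm:both}}
Let $E:=\FF_\qsf^\Asf$, and let $\Lambda^tE$ be its $t$-th exterior power. For a linear form $g$ on $E$, let $\iota_g$ denote contraction with $g$. We use two standard facts. First, for $u\in E$ and $v\in\Lambda^tE$,
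\begin{equation}
\iota_g(u\wedge v)=g(u)v-u\wedge\iota_gv .
\label{eq:cartan}
\end{equation}
Second, let $(h_x)_{x\in\ZZ_\Asf}$ be a basis of the linear forms, and expand $v\in\Lambda^tE$ in the wedge products of the dual basis. This gives coordinates $v_\Wc$, indexed by the $t$-subsets $\Wc$ of $\ZZ_\Asf$, and
\begin{equation}
\iota_{h_x}v\ \text{ is equivalent to }\ (v_\Wc:\Wc\ni x).
\label{eq:coord}
\end{equation}
In particular, for $g\neq0$ the map $\iota_g$ has rank $\binom{\Asf-1}{t-1}=\mu\binom{\Asf}{t}$ on $\Lambda^tE$.

\emph{Placement.} Choose distinct $\alpha_{k,x}\in\FF_\qsf$ for $k\in[\Ksf]$ and $x\in\ZZ_\Asf$, and let
\[
g_{k,x}:=(1,\alpha_{k,x},\ldots,\alpha_{k,x}^{\Asf-1}).
\]
Any $\Asf$ of these forms are independent. File $n$ consists of blocks $F_n(c,z)\in\Lambda^tE$, with $c\in[t]$ and $z\in\ZZ_\Asf^\Ksf$. User $k$ stores
\[
\iota_{g_{k,z_k}}F_n(c,z)\quad\text{for all }n,c,z .
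\]
The cache size is $\mu\Nsf$. In each block, the forms of any $\Asf$ users are a basis, so by~\eqref{eq:coord} the placement is a MAN embedding.

Relabel the requested files as $1,\ldots,r$. Both loads increase with $r$, so it suffices to attain them for exactly $r$ files.

\emph{Delivery for $a\leq\Asf$.} Fix a block $(c,z)$. The forms $g_{k,z_k}$, $k\in\Ic$, are independent. Hence there are $u_1,\ldots,u_r\in E$ such that $g_{k,z_k}(u_n)$ is $1$ if $d_k=n$ and $0$ otherwise. These vectors are independent. The server sends
\[
X=\sum_{n\in[r]}u_n\wedge F_n(c,z).
\]
By~\eqref{eq:cartan}, with $g=g_{k,z_k}$,
\[
F_{d_k}(c,z)=\iota_gX+\sum_{n\in[r]}u_n\wedge\iota_gF_n(c,z),
\]
so user $k$ decodes. The element $X$ lies in the kernel of the surjection $\Lambda^{t+1}E\to\Lambda^{t+1}(E/\langle u_1,\ldots,u_r\rangle)$. This kernel has dimension $\binom{\Asf}{t+1}-\binom{\Asf-r}{t+1}$, which gives~\eqref{eq:yma}.

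\emph{Delivery for any $a$.} Let $s_n\in\ZZ_\Asf^\Ksf$ be the indicator vector of the users who request file $n$. These vectors have disjoint nonempty supports. Hence $\ZZ_\Asf^\Ksf$ is partitioned into cosets
\[
\Big\{z^0+\sum_{n\in[r]}y_ns_n:\ y\in\ZZ_\Asf^r\Big\}
\]
of size $\Asf^r$. We serve each coset separately, and index its blocks by $(c,y)$. If $d_k=n$, the form of user $k$ in block $(c,y)$ is $h_{k,y_n}$, where $h_{k,x}:=g_{k,z^0_k+x}$. It depends only on $y_n$, and $(h_{k,x})_{x\in\ZZ_\Asf}$ is a basis.

Let $\mathbf{P}$ and $\mathbf{G}$ be Vandermonde matrices of sizes $(\Asf-t)\times\Asf$ and $t\times\Asf$, with columns indexed by $\ZZ_\Asf$ and all maximal minors nonzero. Write $y_{-n}$ for $y$ without its $n$-th entry, and $(x,y_{-n})$ for $y$ with that entry replaced by $x$. For $c\in[t]$ and $i\in[\Asf-t]$, define
\begin{align}
U_n(c,i,y_{-n})&:=\sum_{x\in\ZZ_\Asf}P_{i,x}\,F_n\big(c,(x,y_{-n})\big),
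\label{eq:U}\\
X(i,y)&:=\sum_{n\in[r]}\sum_{c\in[t]}G_{c,y_n}\,U_n(c,i,y_{-n}).
\label{eq:X}
\end{align}
The server conveys the array $X$.

\emph{Decoding.} Let $d_k=n$. User $k$ applies $\iota_{h_{k,y_n}}$ to $X(i,y)$. For $m\neq n$, the $m$-th summand of~\eqref{eq:X} is a scalar combination of blocks of $F_m$ whose $n$-th index is $y_n$. The user has cached the contractions of all these blocks with $h_{k,y_n}$, and removes them. It thus obtains
\[
\iota_{h_{k,x}}\sum_{c\in[t]}G_{c,x}\,U_n(c,i,y_{-n})\quad\text{for all }x,i,y_{-n}.
\]
Take coordinates with respect to the basis $(h_{k,x})_x$, and fix a $t$-subset $\Wc$. By~\eqref{eq:coord}, the user knows $\sum_cG_{c,x}U_n(c,i,y_{-n})_\Wc$ for the $t$ values $x\in\Wc$. These columns of $\mathbf{G}$ are independent, so it learns $U_n(c,i,y_{-n})_\Wc$ for all $c$ and $i$.

Its cache gives $F_n(c,(x,y_{-n}))_\Wc$ for $x\in\Wc$. The remaining $\Asf-t$ columns of $\mathbf{P}$ are independent, so~\eqref{eq:U} gives the same coordinate for $x\notin\Wc$. As $\Wc$ is arbitrary, the user recovers all blocks of $F_n$.

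\emph{Load.} Let $\mathcal{G}\subseteq\FF_\qsf^\Asf$ be the row space of $\mathbf{G}$. For fixed $i$, view $X(i,\cdot)$ as an element of $(\FF_\qsf^\Asf)^{\otimes r}\otimes\Lambda^tE$. The $n$-th summand of~\eqref{eq:X} has its $n$-th tensor factor in $\mathcal{G}$. Hence $X(i,\cdot)$ lies in the kernel of the surjection onto $(\FF_\qsf^\Asf/\mathcal{G})^{\otimes r}\otimes\Lambda^tE$, and is described by $\Asf^r-(\Asf-t)^r$ blocks. A file has $t\Asf^r$ blocks in the coset, so the load is at most
\[
\frac{(\Asf-t)\big(\Asf^r-(\Asf-t)^r\big)}{t\Asf^r}=\Rdec_r .
\]

\subsection{Proof of Corollary~\ref{cor:dominate}}
Let $\Asf_i:=2^{i-1}\Asf_0$ for $i\geq1$, and let $L\geq1$ be the least index with $\Asf_L\geq\Ksf$. Apply Theorem~\ref{thm:both} with parameter $\Asf_i$ to a fraction $\frac1{i(i+1)}$ of each file for $i<L$, and with parameter $\Asf_L$ to the remaining fraction $\frac1L$. Every part has normalized load at most $\Rdec_r$.

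Given $a$, let $i\geq1$ be the least index with $\Asf_i\geq a$. By~\eqref{eq:gap},
\[
\Rsf_{a,r}\leq\Rdec_r-\frac{\mu\mub}{i(i+1)(\Asf_i-1)}.
\]
If $a\geq\Asf_0$, then $2^i\leq\Asf_i\leq2(a-1)$, and~\eqref{eq:mix} follows.

\subsection{A potential for linear schemes}
Consider a file-wise linear scheme. For a subspace $\Yc$, write $|\Yc|:=\dim\Yc/\Bsf$. Let $\Nc_k:=\ker\mathbf{W}_k$, so that $|\Nc_k|=\mub$. For $a\geq2$ let $\gamma_a:=\Rdec_2-\Rsf_{a,2}$, which is non-increasing in $a$, and set $\gamma_1:=\gamma_2$.

\begin{lem}
\label{lem:Y}
Let $\Ic$ be a set of $a$ users, and let $j\in\Ic$. Then $\Nc_j$ has a complement $\Yc$ in $\FF_\qsf^\Bsf$ such that
\[
|\Yc\cap\Nc_k|-\mub|\Yc|\geq\gamma_a\quad\text{for all }k\in\Ic\setminus\{j\}.
\]
\end{lem}
\begin{proof}
For $a=1$, any complement will do. Otherwise, let user $j$ request $F_2$ and the other users in $\Ic$ request $F_1$. Let $\Yc_0$ be the kernel of the transmission $X$ as a function of $F_2$, with the other files set to zero. Since user $j$ decodes, $\Yc_0\cap\Nc_j=0$. Since user $k\neq j$ decodes,
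\begin{align*}
\Rsf_{a,2}&\geq H(F_1|Z_k)+H(X|Z_k,F_{[\Nsf]\setminus\{2\}})\\
&=2\mub-|\Yc_0\cap\Nc_k|.
\end{align*}
Extend $\Yc_0$ to a complement $\Yc$ of $\Nc_j$. Then $|\Yc|=\mu$, and the claim follows from $2\mub-\mu\mub=\Rdec_2$.
\end{proof}

A \emph{weighting} is a basis $b_1,\ldots,b_\Bsf$ of $\FF_\qsf^\Bsf$ together with weights $\xi\in\mathbb{R}^\Bsf$. For weights on the same basis, let $\langle\xi,\eta\rangle:=\frac1\Bsf\sum_i\xi_i\eta_i$ and $\|\xi\|^2:=\langle\xi,\xi\rangle$. An \emph{information set} of $\Nc_k$ is a set $\Bc$ of $\mub\Bsf$ coordinates, in this basis, onto which $\Nc_k$ projects bijectively. Define
\begin{equation}
\theta_k(\xi):=\min_{\Bc}\ \langle\xi,\mathbf{1}_\Bc-\mub\mathbf{1}\rangle,
\label{eq:theta}
\end{equation}
where $\Bc$ ranges over the information sets of $\Nc_k$. We need three properties.

\emph{(P1)} On a fixed basis, $\theta_k$ is superadditive and positively homogeneous, since it is a minimum of linear functions. It is unchanged when a constant is added to all weights.

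\emph{(P2)} Both $\theta_k(\xi)$ and $\|\xi\|$ depend only on the nested subspaces $V_x:={\rm span}\{b_i:\xi_i\geq x\}$, $x\in\mathbb{R}$. Indeed, by the greedy algorithm for matroids, a minimizing $\Bc$ has exactly $\dim(\Nc_k\cap V_x)$ elements of weight at least $x$, for every $x$. A chain of subspaces and one further subspace always have a common adapted basis. Hence we may assume that any one given subspace is spanned by basis vectors.

\emph{(P3)} If $\xi$ is the indicator of a set of basis vectors that spans $\Yc$, the same count gives $\theta_k(\xi)=|\Yc\cap\Nc_k|-\mub|\Yc|$.

For a set $\Ic$ of users, define
\[
\Psi(\Ic):=\max\Big[2\sum_{k\in\Ic}\theta_k(\xi)-\|\xi\|^2\Big],
\]
where the maximum is over all weightings. It is attained, because there are finitely many bases and the bracket is continuous and tends to $-\infty$ with $\|\xi\|$. Clearly $\Psi(\Ic)\geq0$ and $\Psi(\emptyset)=0$. A maximizer $\xi$ is also optimal among its positive multiples, so
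\begin{equation}
\sum_{k\in\Ic}\theta_k(\xi)=\|\xi\|^2=\Psi(\Ic).
\label{eq:scale}
\end{equation}

\begin{lem}
\label{lem:step}
Let $\Ic$ be a set of $a$ users, and let $\xi$ attain $\Psi(\Ic)$. For every $j\in\Ic$ and $\nu\geq0$,
\begin{multline}
\Psi(\Ic\setminus\{j\})\geq\Psi(\Ic)-2(1-\nu)\theta_j(\xi)\\
+2\nu(a-1)\gamma_a-\nu^2\mu\mub .
\label{eq:step}
\end{multline}
\end{lem}
\begin{proof}
Take $\Yc$ from Lemma~\ref{lem:Y}. By (P2), assume that $\Yc={\rm span}\{b_i:i\notin\Bc\}$ for some $\Bc$. Let $\eta:=\mub\mathbf{1}-\mathbf{1}_\Bc$, so that $\|\eta\|^2=\mu\mub$.

Up to a constant, $\eta$ is the indicator of $\Yc$. By (P1), (P3) and Lemma~\ref{lem:Y}, $\theta_k(\eta)\geq\gamma_a$ for $k\in\Ic\setminus\{j\}$. Since $\Yc$ is a complement of $\Nc_j$, the set $\Bc$ is an information set of $\Nc_j$, and~\eqref{eq:theta} gives $\langle\xi,\eta\rangle\leq-\theta_j(\xi)$.

Using the weights $\xi+\nu\eta$ for the set $\Ic\setminus\{j\}$, we get by (P1)
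\begin{multline*}
\Psi(\Ic\setminus\{j\})\geq2\sum_{k\in\Ic\setminus\{j\}}\big(\theta_k(\xi)+\nu\gamma_a\big)\\
-\|\xi\|^2+2\nu\theta_j(\xi)-\nu^2\mu\mub,
\end{multline*}
which is~\eqref{eq:step}.
\end{proof}

Apply Lemma~\ref{lem:step} with $\nu=1$ to remove the users one by one. Since $\gamma_{a'}\geq\gamma_a$ for $a'\leq a$, every set $\Ic$ of $a$ users satisfies
\begin{equation}
0\leq\Psi(\Ic)\leq a\mu\mub-a(a-1)\gamma_a .
\label{eq:psi}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:converse}}
\begin{lem}
\label{lem:chain}
Suppose that $\sigma\geq0$ is such that
\begin{align}
H(F_n|Z_k,F_{[\Nsf]\setminus\{n\}})&\geq\mub-\sigma,
\label{eq:B1}\\
\frac1\Asf\sum_{k\in\Tc}H(X|Z_k,F_\Sc)&\geq\mub H(X|F_\Sc)-\sigma
\label{eq:B2}
\end{align}
for all $n$ and $k$, every set $\Tc$ of $\Asf$ users, every nonempty $\Sc\subseteq[\Nsf]$, and every transmission $X$ of the scheme. Then~\eqref{eq:converse} holds.
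\end{lem}
\begin{proof}
Fix a demand with transmission $X$, and let $f(\Sc):=H(X|F_\Sc)$. If $k$ is active and $d_k=n\in\Sc$, decoding and~\eqref{eq:B1} give
\begin{align}
f(\Sc\setminus\{n\})&\geq H(X,F_n|Z_k,F_{\Sc\setminus\{n\}})\notag\\
&\geq\mub-\sigma+H(X|Z_k,F_\Sc).
\label{eq:one}
\end{align}
If $\Asf$ active users request files in $\Sc$, then by~\eqref{eq:B2} one of them requests a file $n$ with
\begin{equation}
f(\Sc\setminus\{n\})\geq\mub\big(1+f(\Sc)\big)-2\sigma .
\label{eq:rec}
\end{equation}
For $\Sc=[\Nsf]$ we have $f(\Sc)=0$, and~\eqref{eq:rec} holds for every requested file by~\eqref{eq:one} alone. After $p$ such steps from $[\Nsf]$, we have $H(X)\geq\Rdec_p-2p\sigma$. It remains to find a demand that allows $\rho$ steps.

For $p=\min(r,\lceil a/\Asf\rceil)$, let one user request file $p$, and let $\Asf$ users request each of the files $1,\ldots,p-1$. This needs $(p-1)\Asf+1\leq a$ users. Remove file $p$ first. Then remove each of the other requested files, using its $\Asf$ users.

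For $p=r-\Asf+1\geq1$, let $r$ users request distinct files. A step is possible while $\Sc$ contains at least $\Asf$ requested files, which gives $p$ steps.
\end{proof}

We now verify~\eqref{eq:B1} and~\eqref{eq:B2} in the three cases. Let $m:=\Nsf-|\Sc|$.

\emph{Case (I).} Here $\mub=\Ryma_{\Asf,2}=1/\Asf$. The cache size gives $H(F_{[\Nsf]}|Z_k)\geq\Nsf/\Asf$, and decoding gives $H(F_n|Z_k)\leq1/\Asf+\Delta$. Hence $\Delta\geq0$ and
\begin{equation}
H(F_{[\Nsf]}|Z_k,F_\Sc)\geq m/\Asf-|\Sc|\Delta .
\label{eq:miss}
\end{equation}
With $m=1$, this proves~\eqref{eq:B1}, and also shows that $H(F_n|Z_k)\geq1/\Asf-(\Nsf-1)\Delta$.

Relabel the users so that $\Tc=[\Asf]$, and fix $n_0\in\Sc$. For $j\in\Tc$ and $n\notin\Sc$, let $X_{j,n}$ be the transmission when user $j$ requests $F_n$ and the rest of $\Tc$ requests $F_{n_0}$. For $k\in\Tc\setminus\{j\}$,
\begin{multline}
H(X_{j,n}|Z_k,F_{n_0})\\
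=H(X_{j,n}|Z_k)-H(F_{n_0}|Z_k)\leq\Nsf\Delta .
\label{eq:known}
\end{multline}
Let $Q_j:=(X_{j,n}:n\notin\Sc)$. The triple $(Q_k,Z_k,F_\Sc)$ determines the library, so by~\eqref{eq:miss},
\[
H(Q_k|Z_k,F_\Sc)\geq m/\Asf-\Nsf\Delta .
\]
By~\eqref{eq:known},
\[
H(Q_k|X,Z_k,F_\Sc)\leq H(Q_k|X,Q_{[k-1]},F_\Sc)+(\Asf-1)\Nsf^2\Delta .
\]
Subtracting, and using $H(X|Z_k,F_\Sc)\geq I(X;Q_k|Z_k,F_\Sc)$, we get
\[
H(X|Z_k,F_\Sc)\geq m/\Asf-H(Q_k|X,Q_{[k-1]},F_\Sc)-\sigma .
\]
Sum over $k\in\Tc$. The middle terms add up to $H(Q_{[\Asf]}|X,F_\Sc)$, which is at most $H(F_{[\Nsf]}|X,F_\Sc)=m-H(X|F_\Sc)$. This gives~\eqref{eq:B2}.

\emph{Case (II).} The left side of~\eqref{eq:B1} equals $\mub$. By~\eqref{eq:gap}, $\gamma_\Asf=\frac{\mu\mub}{\Asf-1}-\Delta$. Hence~\eqref{eq:psi} gives $\Delta\geq0$ and $\Psi(\Tc)\leq\Asf^2\Delta$.

For a subspace $\Yc\subseteq\FF_\qsf^\Bsf$, let $\tau:=\sum_{k\in\Tc}(|\Yc\cap\Nc_k|-\mub|\Yc|)$. If $\tau>0$, take $\tau$ times the indicator of $\Yc$ as weights. By (P3), $\Psi(\Tc)\geq2\tau^2-\tau^2|\Yc|\geq\tau^2$. Therefore, for every $\Yc$,
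\begin{equation}
\frac1\Asf\sum_{k\in\Tc}|\Yc\cap\Nc_k|\leq\mub|\Yc|+\sqrt\Delta .
\label{eq:semi}
\end{equation}

Now let $\Yc\subseteq(\FF_\qsf^\Bsf)^m$ be the kernel of $X$ as a function of the files outside $\Sc$, with $F_\Sc=0$. Then
\begin{align*}
H(X|F_\Sc)&=m-|\Yc|,\\
H(X|Z_k,F_\Sc)&=m\mub-|\Yc\cap\Nc_k^m|.
\end{align*}
Let $\Yc_i$ consist of the $i$-th components of those vectors of $\Yc$ whose first $i-1$ components are zero. Then $|\Yc|=\sum_i|\Yc_i|$ and $|\Yc\cap\Nc_k^m|\leq\sum_i|\Yc_i\cap\Nc_k|$. Applying~\eqref{eq:semi} to each $\Yc_i$ gives~\eqref{eq:B2} with error $m\sqrt\Delta\leq\sigma$.

\emph{Case (III).} The left side of~\eqref{eq:B1} again equals $\mub$. After the bijections for $\Tc$, each subfile lies in exactly $t$ of the $\Asf$ caches. Hence $\sum_{k\in\Tc}H(Z_k|F_\Sc)=tm$.

Shearer's inequality~\cite{Shearer} states that if each variable lies in at least $t$ members of a family of sets, then the joint entropies of the members sum to at least $t$ times the total entropy. Conditionally on $(X,F_\Sc)$, it gives
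\[
\sum_{k\in\Tc}H(Z_k|X,F_\Sc)\geq t\big(m-H(X|F_\Sc)\big).
\]
Thus $\sum_{k\in\Tc}I(X;Z_k|F_\Sc)\leq tH(X|F_\Sc)$, which is~\eqref{eq:B2} with $\sigma=0$.

\subsection{Proof of Corollary~\ref{cor:exact}}
Under the hypothesis, $\sigma=0$ in all three cases. If $a>(r-1)\Asf$, then $\rho=r$. If $r=a$, then $\rho\geq a-\Asf+1$. The scheme of Theorem~\ref{thm:both} satisfies the hypothesis, is file-wise linear and is a MAN embedding, so it provides the upper bounds.

\subsection{Proof of Theorem~\ref{thm:two}}
Let $\Cc$ be the algebra over $\FF_\qsf$ generated by $D_1,\ldots,D_\Ksf$, subject to
\[
D_k^2=0,\qquad D_kD_\ell+D_\ell D_k=1\quad(k\neq\ell).
\]
It is the Clifford algebra of the quadratic form $\sum_{k<\ell}x_kx_\ell$. For any ordering of the generators, the $2^\Ksf$ increasing products form a basis~\cite{Chevalley}. Files are elements of $\Cc$, and user $k$ stores $D_kF_n$ for all $n$. Ordering $D_k$ first shows that this is half of each file.

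A single active user is sent the missing half of its file. For $a\geq2$ active users, relabel them as $[a]$, and let $\Cc_a$ be the subalgebra generated by $D_1,\ldots,D_a$. The basis above shows that $\Cc$ is a free left $\Cc_a$-module. We can therefore serve its summands separately, and assume $F_n\in\Cc_a$.

Let $e_1,\ldots,e_a$ be the standard basis of $\FF_\qsf^a$, let $\Lambda$ be its exterior algebra, and let $\iota_k$ be contraction with the $k$-th coordinate. Let $D_k$ act on $\Lambda$ by
\[
D_kv:=\iota_kv+\Big(\sum_{\ell<k}e_\ell\Big)\wedge v .
\]
By~\eqref{eq:cartan}, these operators satisfy the defining relations, and
\begin{equation}
D_k(e_j\wedge v)=\delta_{kj}v-e_j\wedge D_kv .
\label{eq:cliff}
\end{equation}
Let $\omega:=e_1\wedge\cdots\wedge e_a$. The increasing product of the $D_k$, $k\in\Wc$, sends $\omega$ to $\pm\bigwedge_{k\notin\Wc}e_k$ plus terms of higher degree. Hence $x\mapsto x\omega$ is an isomorphism of left modules from $\Cc_a$ to $\Lambda$. It maps the even and odd parts of $\Cc_a$ to the two parity classes of $\Lambda$.

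Since $D_k$ changes parity, each user knows its products with the even and odd halves of a file separately. Right multiplication by $D_1+D_2$ is an involution of $\Cc_a$. It exchanges the parities and commutes with left multiplication. Apply it to the half that corresponds to the even part of $\Lambda$. Each half of file $n$ is then represented by an \emph{odd} element $v_n\in\Lambda$, and user $k$ knows $D_kv_n$.

For each half, the server sends
\[
X=\sum_{j\in[a]}e_j\wedge v_{d_j}=\sum_nu_n\wedge v_n,\qquad u_n:=\sum_{j:\,d_j=n}e_j .
\]
By~\eqref{eq:cliff}, user $k$ recovers $v_{d_k}=D_kX+\sum_je_j\wedge D_kv_{d_j}$.

If $r$ files are requested, $X$ lies in the even part of the ideal generated by $r$ independent vectors. The quotient by this ideal is an exterior algebra on $a-r$ generators. Its even part has dimension $2^{a-r-1}$ if $r<a$, and $1$ if $r=a$. Each parity class of $\Lambda$ has dimension $2^{a-1}$, so the load is at most $1-2^{-\min(r,a-1)}$.

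The matching lower bound for $r=a$ is case (I) of Theorem~\ref{thm:converse} with $\Asf=2$, since $\Rdec_{a-1}=1-2^{1-a}$.

\subsection{Proof of Theorem~\ref{thm:quarter}}
Let $\psi_a$ be the average of $\Psi(\Ic)/a$ over the sets $\Ic$ of $a$ users. For $a\geq2$, take $\nu=1/2$ in Lemma~\ref{lem:step}, and average over $j\in\Ic$ and over $\Ic$. By~\eqref{eq:scale}, the average of $\theta_j(\xi)$ is $\psi_a$. Hence
\[
(a-1)\psi_{a-1}\geq(a-1)\psi_a+(a-1)\gamma_a-\tfrac14\mu\mub .
\]
By~\eqref{eq:kappa}, this says that
\[
\psi_{a-1}-\psi_a\geq\mu\mub\,\frac{\kappa_a-\frac14}{a-1}.
\]
Since $\psi_{a_1}\geq0$, the sum in~\eqref{eq:quarter} is at most $\psi_{a_0}/(\mu\mub)$. If $\gamma_{a_0}\geq0$, this is at most $1$ by~\eqref{eq:psi}. If $\gamma_{a_0}<0$, every term of the sum is negative. This proves~\eqref{eq:quarter}. The second statement follows from $\sum_{a=a_0+1}^{a_1}\frac1{a-1}\geq\ln(a_1/a_0)$.

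Finally, consider any linear scheme with $\Nsf=2$ and $\Msf\geq1$. Fill the unused memory, and use memory sharing over all permutations of the users and of the files. No $\Rsf_{a,2}$ increases. We may then assume that $H(Z_k)=\Msf$, that $H(F_1|Z_k)=H(F_2|Z_k)$, and that $\varepsilon:=H(F_2|Z_k,F_1)$ does not depend on $k$. Thus
\[
H(F_1|Z_k)+\varepsilon=2\mub,\qquad \varepsilon\leq\mub\leq\tfrac12,
\]
and so $\varepsilon(1-\varepsilon)\leq\mu\mub$.

Let $\Nc_k$ be the kernel of $Z_k$ as a function of $F_2$, with $F_1=0$. Then $|\Nc_k|=\varepsilon$. Define $\theta_k$ and $\eta$ with $\varepsilon$ in place of $\mub$. The proof of Lemma~\ref{lem:Y} still gives $|\Yc\cap\Nc_k|\geq2\mub-\Rsf_{a,2}$, now with $|\Yc|=1-\varepsilon$. Hence
\[
\theta_k(\eta)\geq2\mub-\Rsf_{a,2}-\varepsilon(1-\varepsilon)\geq\gamma_a ,
\]
and $\|\eta\|^2=\varepsilon(1-\varepsilon)\leq\mu\mub$. Lemma~\ref{lem:step} and~\eqref{eq:psi} therefore hold as stated, and so does~\eqref{eq:quarter}.

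\begin{thebibliography}{19}
\bibitem{MAN} M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, 2014.
\bibitem{MANdec} M.~A. Maddah-Ali and U.~Niesen, ``Decentralized coded caching attains order-optimal memory-rate tradeoff,'' \emph{IEEE/ACM Trans. Netw.}, vol.~23, no.~4, 2015.
\bibitem{YMA} Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``The exact rate-memory tradeoff for caching with uncoded prefetching,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, 2018.
\bibitem{MT} Y.~Ma and D.~Tuninetti, ``On coded caching systems with offline users,'' in \emph{Proc. IEEE ISIT}, 2022.
\bibitem{Tun1} D.~Tuninetti, ``Hotplug coded caching: Uncoded versus row-wise coded placements,'' arXiv:2611.03045, 2026.
\bibitem{Tun2} D.~Tuninetti, ``Hotplug coded caching: Embedding the YMA and interference elimination schemes via Reed--Muller codes,'' arXiv:2611.05772, 2026.
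\bibitem{WU} Y.-P. Wei and S.~Ulukus, ``Novel decentralized coded caching through coded prefetching,'' arXiv:1806.09619, 2018.
\bibitem{RMM} H.~Reisizadeh, M.~A. Maddah-Ali, and S.~Mohajer, ``Erasure coding for decentralized coded caching,'' in \emph{Proc. IEEE ISIT}, 2018.
\bibitem{EM} M.~Elyasi and S.~Mohajer, ``Determinant coding: A novel framework for exact-repair regenerating codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~12, 2016.
\bibitem{YB} M.~Ye and A.~Barg, ``Explicit constructions of high-rate MDS array codes with optimal repair bandwidth,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~4, 2017.
\bibitem{PDA} Q.~Yan, M.~Cheng, X.~Tang, and Q.~Chen, ``On the placement delivery array design for centralized coded caching scheme,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~9, 2017.
\bibitem{CLTW} M.~Cheng, J.~Li, X.~Tang, and R.~Wei, ``Linear coded caching scheme for centralized networks,'' arXiv:1810.06017, 2018.
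\bibitem{Kempf} G.~R. Kempf, ``Instability in invariant theory,'' \emph{Ann. of Math.}, vol.~108, no.~2, 1978.
\bibitem{PK} N.~Prakash and M.~N. Krishnan, ``The storage-repair-bandwidth trade-off of exact repair linear regenerating codes for the case $d=k=n-1$,'' in \emph{Proc. IEEE ISIT}, 2015.
\bibitem{EMT} M.~Elyasi, S.~Mohajer, and R.~Tandon, ``Linear exact repair rate region of $(k+1,k,k)$ distributed storage systems: A new approach,'' in \emph{Proc. IEEE ISIT}, 2015.
\bibitem{Duursma} I.~M. Duursma, ``Shortened regenerating codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~2, 2019.
\bibitem{Tian} C.~Tian, ``Exact storage--repair-bandwidth tradeoff for $(n,k,d=k)$ exact-repair regenerating codes,'' arXiv:2611.40189, 2026.
\bibitem{Shearer} F.~R.~K. Chung, R.~L. Graham, P.~Frankl, and J.~B. Shearer, ``Some intersection theorems for ordered sets and graphs,'' \emph{J. Combin. Theory Ser. A}, vol.~43, no.~1, 1986.
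\bibitem{Chevalley} C.~Chevalley, \emph{The Algebraic Theory of Spinors}. Columbia University Press, 1954.
\end{thebibliography}

\end{document}
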